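# Control Limits for Kidney Acceptance When Offers Are Scarce and Transplants Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient who is offered a kidney may wait or undergo a transplantation, which can fail and return the patient to the waitlist in worse health. Ren, Fu and Marcus proved under nine assumptions that a control limit in the patient state is optimal for this Markov decision process. We keep their five monotonicity assumptions on rewards, failure probabilities and health transitions, and replace the other four by a strictly weaker set of inequalities. The resulting theorem covers finite partially ordered patient states and permits a limited rise in offer probabilities as health declines. Its bound on the decline of the transplant reward can exceed the earlier bound by an arbitrarily large factor. We also prove converses for models in which health never improves during waiting and sicker patients receive no more offers. Given the transition laws and a bound on the offer probability, we characterize the kidneys that are guaranteed a control limit in two cases: when the kidney's reward and failure probability do not depend on the patient state, and when waiting earns no reward.

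## 1. Introduction

Desensitization therapy allows a patient with end-stage kidney disease to receive an incompatible kidney. This shortens the wait but raises the risk of early graft loss. Such decisions are easiest to explain when they follow a control limit: a kidney that is acceptable in one state of health is also acceptable in every worse state. This property is not automatic, because poorer health lowers the value of transplantation as well as the value of waiting.

Control limits for organ acceptance go back to David and Yechiali (1985). Alagoz et al. (2004, 2007) obtained them in Markov decision process (MDP) models of liver transplantation. For general stopping problems, sufficient conditions are given by Oh and Özer (2016) and, when stopping is available only in some states, by a note in *Optimization Letters* (doi:10.1007/s11590-014-0843-6). Pollack and Steimle (2024) study when such conditions survive state aggregation. In all of these models, stopping ends the process. For general MDPs, Krishnamurthy (2022) weakens the usual supermodularity conditions on one-period rewards and transitions, using the interval dominance order of Quah and Strulovici (2009).

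The closest work is Ren, Fu and Marcus (2022), hereafter RFM, whose model includes compatibility, transplantation failure and retransplantation. Their Theorem 5 gives a patient-based control limit under nine assumptions. Five are natural monotonicity requirements. The other four are restrictive:

- Sicker patients may not receive more offers.
- A tail condition excludes deterministic aging with rising mortality.
- The relative decline of the transplant reward may not exceed the increase in *one-period* mortality, which vanishes as the decision period shrinks.
- The damage done by a failure must decrease stochastically with the patient state. RFM note that this does not hold in their own experiments.

The proof in RFM rests on the monotonicity of the value function. We obtain two quantitative estimates instead. The first bounds the relative decline of the value of waiting from below, by accumulating differences in mortality over the wait for an offer. The second bounds the marginal value of health after a failure by a multiple of its marginal value during waiting. Propagating a convex cone of functions through value iteration is a standard technique (Smith and McCardle, 2002), as is the use of a resolvent when stopping opportunities arrive at random (Dupuis and Wang, 2002; Miclo and Villeneuve, 2019). The two estimates and their consequences are what we add.

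Our contributions are the following.

1. **A more general control limit theorem.** Under the five monotonicity assumptions, we give sufficient conditions that are strictly weaker than those of RFM and apply to any finite partially ordered patient state (Theorems 1 and 2, Corollary 2).
2. **Converses.** When health never improves during waiting and sicker patients receive no more offers, our bound on the failure probability is exact for kidneys with state-independent reward and failure probability. For state-dependent kidneys, we give an exact criterion when waiting earns no reward (Theorem 3, Corollary 4).
3. **Explicit bounds.** We give closed-form bounds for the constants (Corollaries 1 and 3) and apply them to two examples. Each of the four restrictive assumptions fails in at least one of these examples.

Section 2 describes the model, and Section 3 states the results. Section 4 contains the examples, and Section 5 concludes. The proofs are in the Appendix.

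## 2. Model Formulation

We use the model of RFM, with a more general patient state and offer distribution.

### 2.1. Patient States and Kidney Offers

The living patient states form a finite partially ordered set $S$, in which larger states are worse. An *edge* is a pair $e=(h,h')$ with $h\prec h'$ and no state strictly between them. For a function $z$ on $S$, write $\Delta_e z=z(h)-z(h')$. RFM treat the *scalar case* $S=\{1,\dots,H\}$, where we label the edge $(h,h+1)$ by $h$.

An offer has a type $o=(k,m)\in\{1,\dots,K\}\times\{1,\dots,M\}$, where $k$ is the kidney quality and $m$ is the mismatch level. Larger values are again worse. At most one offer arrives in each period, and a patient in state $h$ is offered type $o$ with probability $p_o(h)$. In RFM, $p_o(h)$ has the product form $\mathcal K(k|h)\mathcal M(m)$.

### 2.2. Dynamics and Rewards

A patient who waits receives $c(h)\ge0$ and moves according to a transition law $\mathcal H$. A transplantation of type $o$ fails with probability $D_o(h)<1$. Success ends the process with reward $r_o(h)\ge0$. After a failure, the patient receives $c(h)$ and moves according to a transition law $\mathcal Q$. The expected one-period reward of accepting is thus
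$$G_o=(1-D_o)r_o+D_oc.$$
Both laws may lead to death, which is absorbing and earns nothing. Let $d_h$ be the probability of death under $\mathcal H$ in state $h$.

Let $\lambda\in(0,1]$ be the discount factor, and let $P$ and $Q$ be the restrictions of $\lambda\mathcal H$ and $\lambda\mathcal Q$ to $S$. Throughout, $P^n\to0$. This means that $\lambda<1$ or that death can be reached from every state, which the convergence statement in Theorem 1 of RFM also requires. The value of never accepting is $u=(I-P)^{-1}c$.

### 2.3. Objective Function

The objective is the expected total discounted reward. Given a continuation value $x\in\mathbb R^S$, define
$$w=c+Px,\qquad f=c+Qx,\qquad T_o=(1-D_o)r_o+D_of,\qquad V_o=\max(w,T_o).\tag{1}$$
These are the values of waiting, of a failure, of accepting $o$, and of being offered $o$. The Bellman operator is
$$\mathcal Bx=\Big(1-\sum_op_o\Big)w+\sum_op_oV_o .$$

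## 3. Structural Results

Let $\mathcal C$ be the cone of nonnegative nonincreasing functions on $S$. A set $U\subseteq S$ is a *lower set* if $\mathbf 1_U\in\mathcal C$, and its complement is then an *upper set*. Every member of $\mathcal C$ is a nonnegative combination of indicators of lower sets. We number the assumptions as RFM do.

**Assumption 1.** $r_{(k,m)}(h)$ is nonincreasing in $h$, $k$ and $m$.

**Assumption 2.** $c$ is nonincreasing.

**Assumption 3.** $D_{(k,m)}(h)$ is nondecreasing in $h$, $k$ and $m$.

**Assumption 4.** $Pz\in\mathcal C$ and $Qz\in\mathcal C$ for all $z\in\mathcal C$.

**Assumption 5.** $Qz\le Pz$ for all $z\in\mathcal C$.

Assumption 4 says that both transition laws are stochastically increasing, with death as the worst state. Assumption 5 says that a failure leads to a stochastically worse state than waiting does.

The function $\ell=\sum_{n\ge0}P^n\mathbf 1$ lies in $\mathcal C$ and satisfies $Q\ell\le P\ell=\ell-\mathbf 1$. Hence $\mathcal B$ and the operator of each policy are monotone contractions in the norm $\max_h|x(h)|/\ell(h)$, with modulus $1-1/\max\ell$. The optimal value $v$, taken before the offer is seen, is therefore the unique fixed point of $\mathcal B$. It is the limit of value iteration from any starting point, and it depends continuously on the offer probabilities.

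Unless stated otherwise, the functions in (1) are evaluated at $x=v$. Accepting type $o$ is optimal exactly on
$$A_o=\{h:T_o(h)\ge w(h)\}.$$
Type $o$ has a *patient-based control limit* if $A_o$ is an upper set. In the scalar case, this means $A_o=\{h:h>H^*(k,m)\}$ for some $H^*(k,m)$.

Theorem 5 of RFM gives such limits in the scalar case under Assumptions 1–5 and the following four. We impose these only where we say so.

**Assumption 6.** Each $p_o$ is nonincreasing.

**Assumption 7.** $\sum_{i=j}^H\mathcal H(i|h)\le\sum_{i=j}^H\mathcal H(i|h+1)$ for $h<j\le H$.

**Assumption 8.** $\Delta_hG_o\le(1-D_o(h))\,\lambda(d_{h+1}-d_h)\,G_o(h+1)$ for all $o$ and $h<H$.

**Assumption 9.** $\Delta_hQz\le\Delta_hPz$ for all $z\in\mathcal C$ and $h<H$.

To replace them, fix numbers $q_o\ge\max_hp_o(h)$ with $0<q:=\sum_oq_o\le1$. We call $q$ a *supply bound*. In the scalar case under Assumption 6, any $q\in(0,1]$ with $q\ge\sum_op_o(1)$ is available. Put $\theta_o=p_o/q_o$, with $\theta_o=0$ if $q_o=0$.

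For a vector $\eta\ge0$ indexed by the edges, and for $e=(h,h')$, define
$$\mathcal C(\eta)=\{z\ge0:\ z(i)\ge(1+\eta_{(i,j)})z(j)\text{ for all edges }(i,j)\},$$
$$\Lambda_e(\eta)=\min\{\Delta_ePz:\ z\in\mathcal C(\eta),\ z(h')=1\}.$$
This linear program is feasible because the order has no cycles, and its value is nonnegative by Assumption 4. The map $\Lambda$ is nondecreasing, and
$$\Delta_ePz\ge\Lambda_e(\eta)\,z(h')\qquad\text{for all }z\in\mathcal C(\eta).\tag{2}$$
Finally, put
$$\gamma_e^o=(1-D_o(h))\frac{\Delta_er_o}{r_o(h')},\qquad \omega_e^o=\min\Big\{1,\frac{u(h')}{r_o(h')}\Big\},$$
with $\gamma_e^o=\infty$ and $\omega_e^o=1$ if $r_o(h')=0$. The symbol $\wedge$ denotes a minimum.

**Definition 1.** A vector $\eta\ge0$ is *admissible* if there are vectors $\xi^o\ge0$ such that, for every edge $e=(h,h')$, every type $o$ and both $\omega\in\{\omega_e^o,1\}$,
$$(1+\xi_e^o)\big[(1-\theta_o(h'))\omega+\theta_o(h')\big]\le(1-\theta_o(h))(1+\eta_e)\omega+\theta_o(h)(1+\eta_e\wedge\gamma_e^o),\tag{3}$$
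and, for every edge $e$,
$$\eta_e\le(1-q)\Lambda_e(\eta)+\sum_oq_o\Lambda_e(\xi^o).\tag{4}$$

Here $\eta$ is a proposed rate of decline for the value of waiting. Inequality (3) says that a rate $\xi^o$ survives the chance of receiving type $o$. Inequality (4) says that one health transition restores the rate $\eta$. Neither involves $v$. Under Assumption 6, (3) holds with $\xi^o=\eta\wedge\gamma^o$, and in particular $\eta=0$ is admissible.

For a lower set $U$, define
$$\phi_U=\sum_{n\ge0}\big((1-q)P\big)^n\mathbf 1_U\in\mathcal C.\tag{5}$$
This is the expected discounted time spent in $U$ before death or the next offer, when offers arrive with probability $q$ per period. We write $\tau=\phi_S$.

**Theorem 1.** *Suppose that Assumptions 1–5 hold and that $\eta$ is admissible. Then:*

1. *$v=\sum_U\alpha_U\phi_U$ for some $\alpha_U\ge0$. In particular, $v$ is nonincreasing.*
2. *$\Delta_ePv\ge\eta_e\,w(h')$ for every edge $e=(h,h')$.*
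3. *$V_{(k,m)}(h)$ is nonincreasing in $h$, $k$ and $m$. If a type is acceptable in state $h$, so is every type with no larger $k$ and no larger $m$.*

Part 3 extends the kidney-based and match-based control limits of RFM beyond Assumption 6. Parts 1 and 2 lead to the patient-based limit. Define
$$\kappa_e=\min\{\kappa\ge0:\ \Delta_eQ\phi_U\le\kappa\,\Delta_eP\phi_U\text{ for all lower sets }U\},\tag{6}$$
with $\min\emptyset=\infty$ and $0\cdot\infty=0$. This constant depends only on $P$, $Q$ and $q$.

**Theorem 2.** *Suppose that Assumptions 1–5 hold and that $\eta$ is admissible. Type $o$ has a patient-based control limit if, for every edge $e=(h,h')$,*
$$\kappa_eD_o(h)\le1\qquad\text{and}\qquad\Delta_eG_o-\Delta_ec\le\big(1-\kappa_eD_o(h)\big)\,\eta_e\,G_o(h').\tag{7}$$

The second inequality has the form of Assumption 8. The one-period mortality increment is replaced by $\eta_e$, and $\kappa_e$ measures the effect of a failure. If $D_o$ does not depend on $h$ and $\kappa_eD_o\le1$, it suffices that
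$$\Delta_er_o\le(1-\kappa_eD_o)\,\eta_e\,r_o(h'),\tag{8}$$
because then $\Delta_eG_o-\Delta_ec\le(1-D_o)\Delta_er_o$ and $G_o\ge(1-D_o)r_o$.

We next give explicit admissible vectors. With minima taken over lower sets, put
$$\epsilon_e=\min_{U\ni h'}\Delta_eP\mathbf 1_U,\qquad \sigma_e=\min_{U\ni h,\ U\not\ni h'}\Delta_eP\mathbf 1_U .$$
In the scalar case we sometimes use the condition
$$\mathcal H(j|h)\le\mathcal H(j|h+1)\qquad\text{for }h+2\le j\le H.\tag{9}$$
It holds whenever a surviving patient worsens by at most one state per period.

**Corollary 1.** *Under Assumptions 1–5, a vector $\eta\ge0$ is admissible if, for all $o$ and $e=(h,h')$,*
$$\big(p_o(h')-p_o(h)\big)\big(r_o(h')-u(h')\big)^+\le\big(q_o-p_o(h)\big)\,\eta_e\,u(h'),\tag{10}$$
$$\eta_e\le(1-q)\Lambda_e(\eta)+q\Lambda_e(0).\tag{11}$$
*Inequality (11) holds in each of the following cases.*

1. *$\eta_e\le\epsilon_e/(1-(1-q)\sigma_e)$ for all $e$.*
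2. *The state is scalar, (9) holds, and $\eta_h=\tau(h)/\tau(h+1)-1$ for all $h<H$.*

Inequality (10) is automatic under Assumption 6. Otherwise it limits how quickly offers may become more frequent as health declines. Alagoz et al. (2007) also allow a limited rise of this kind when proving monotonicity of the value function in a model without failure.

**Corollary 2.** *In the scalar case, suppose that Assumptions 1–7 and 9 hold, and let $q$ be a supply bound. Type $o$ has a patient-based control limit if, for all $h<H$,*
$$\Delta_hG_o-\Delta_hc\le\frac{(1-D_o(h))\,\lambda(d_{h+1}-d_h)}{1-(1-q)\sigma_h}\,G_o(h+1).$$
*In particular, Theorem 2 implies Theorem 5 of RFM.*

The denominator is at most one. When health transitions and offers occur at fixed rates per year, it is of the order of the period length. The bound then need not vanish as the period shrinks, unlike the bound in Assumption 8.

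Theorem 2 does not need Assumption 9. For example, $\kappa_e$ has a simple bound when a failure acts as a loss of time.

**Corollary 3.** *Suppose that Assumption 4 holds, $q<1$, and $\mathcal Q=\mathbb E[\mathcal H^{1+L}]$ for a bounded random integer $L\ge0$. Then*
$$\kappa_e\le\mathbb E\big[(\lambda(1-q))^{-L}\big]\qquad\text{for every edge }e.$$
*For each $\lambda<1$, $q<1$ and law of $L$, equality holds at an edge of a scalar model that satisfies Assumptions 4 and 5 and in which health never improves.*

We turn to converses. Call $\mathcal H$ *progressive* if $\mathcal H(j|h)=0$ for all living states $j\not\succeq h$. For a type with $r_o>c$, define
$$\psi_U=\frac{P\phi_U-D_o\,Q\phi_U}{(1-D_o)(r_o-c)} .$$

**Theorem 3.** *Suppose that Assumptions 1–5 hold and that $r_o>c$.*

1. *If an admissible vector exists and every $\psi_U$ is nonincreasing, then type $o$ has a patient-based control limit.*
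2. *Suppose that $\mathcal H$ is progressive, $c\equiv0$, and $\psi_U(h)<\psi_U(h')$ for some lower set $U$ and edge $(h,h')$. Then there is a model with the same $P,Q,c,r_o,D_o$ that satisfies Assumptions 1–6, has supply bound $q$, and offers $o$ with positive probability, in which accepting $o$ is strictly optimal at $h$ and declining it is strictly optimal at $h'$.*

Thus, for progressive $\mathcal H$ and $c\equiv0$, monotonicity of all $\psi_U$ is necessary and sufficient for a control limit in every such model. For $q=1$ we have $\phi_U=\mathbf 1_U$, and part 1 is a one-period condition of the kind used by Krishnamurthy (2022).

Fix $P$, $Q$ and $q$. Say that a kidney $(r_o,D_o)$ is *guaranteed a control limit* if it has a patient-based control limit in every model with these data that satisfies Assumptions 1–6. The waiting reward and the other offer types may vary.

**Corollary 4.** *Let $\mathcal H$ be progressive, and let Assumptions 4 and 5 hold.*

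1. *A kidney whose reward $r_o>0$ and failure probability $D_o$ do not depend on $h$ is guaranteed a control limit if and only if $\kappa_eD_o\le1$ for all $e$.*
2. *Suppose that the state is scalar, (9) holds and $\tau>1$. A kidney with $D_o\equiv0$ and nonincreasing $r_o>0$ is guaranteed a control limit if $r_o/\tau$ is nondecreasing, and only if $r_o/(\tau-1)$ is nondecreasing.*

Part 1 shows that the first inequality in (7) cannot be relaxed. In part 2, the reward may fall as fast as the expected discounted time until death or the next offer. The sufficient and necessary conditions differ only in whether the current period is counted.

**Remark 1.** The vectors $\xi^o$ are useful when offers are plentiful. Take the scalar case under (9) and Assumptions 1–6. Suppose that no transplantation fails and that each $r_o$ is a positive multiple of one function $a>0$. Put $\eta_h=\xi_h^o=a(h)/a(h+1)-1$. By Lemma 3 in the Appendix, (4) says that $a-Pa$ is nondecreasing, and (8) holds with equality. This one-step condition therefore gives patient-based control limits for every supply bound.

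## 4. Numerical Experiments

Both examples are stylized and can be checked by hand. In each, rewards and failure probabilities satisfy Assumptions 1 and 3, and the failure probabilities do not depend on $h$.

### Experiment 1

We take the waiting dynamics of Experiment 1 in RFM: $H=16$, $\lambda=0.99$, $c\equiv0.5$ and $d_h=0.01+0.007(h-1)$. A survivor moves from $h$ to $\min(h+1,16)$. As in that experiment, offers do not depend on $h$, $q=0.24$ is a supply bound, and $D_o\le0.095$. We let a failure cost four additional periods, so that $\mathcal Q=\mathcal H^5$.

Assumptions 1–6 hold. Assumption 7 fails at $j=h+1$, since $1-d_h>1-d_{h+1}$. Assumption 9 fails for $U=\{1,\dots,6\}$, since $\Delta_1P\mathbf 1_U=0.00693$ and $\Delta_1Q\mathbf 1_U>0.8$.

Corollary 3 gives $\kappa_h\le0.7524^{-4}<3.13$, so $1-\kappa_hD_o>0.7$. By Lemma 3, (11) becomes $\eta_{15}\le0.00693$ and
$$\eta_h\le0.00693+0.7524\,(1-d_{h+1})\frac{\eta_{h+1}}{1+\eta_{h+1}}\qquad(h\le14).$$
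The following vector satisfies these inequalities.

| $h$ | 1–9 | 10 | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|---|---|
| $100\,\eta_h$ | 2.00 | 1.93 | 1.82 | 1.67 | 1.46 | 1.15 | 0.69 |

By (8), every type with $r_o(h)\le(1+0.7\eta_h)r_o(h+1)$ for all $h<16$ has a patient-based control limit. This permits a decline of 1.4% per state for $h\le9$. For $r_o\ge c$, Assumption 8 permits less than 0.7%. We do not claim to certify the full experiment of RFM, which uses a different $\mathcal Q$ and has some larger reward steps.

### Experiment 2

Let there be $N\ge12$ periods per year, and put $\delta=1/N$, $\lambda=1$, $c\equiv\delta$ and $S=\{1,2,3\}$. The death probabilities are $\delta\,(0.05,0.15,0.25)$. States 1 and 2 advance by one with probability $0.2\delta$, and otherwise a survivor stays in place. A failure costs two years, so $L=2N$, and $D_o\le0.05$. The rewards are $r_o=\rho_o\,(1.12,1.06,1)$ with $1\le\rho_o\le8$. Finally,
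$$p_o=\delta\pi_o\,(0.40,0.43,0.45)$$
for an arbitrary probability vector $\pi$.

Assumptions 1–5 hold, but Assumption 6 fails. At $h=2$, the left side of Assumption 8 is at least $0.6N$ times its right side.

Take $q_o=0.75\delta\pi_o$. Then $\epsilon_h=0.1\delta$ and $\sigma_h\ge1-0.35\delta$, so $1-(1-q)\sigma_h\le1.1\delta$. By Corollary 1, $\eta_1=\eta_2=0.09$ satisfies (11). Since $u(2)=36/7$ and $u(3)=4$, we have $r_o\le2u$ in states 2 and 3. Thus (10) follows from $0.03\le0.35\cdot0.09$ and $0.02\le0.32\cdot0.09$.

Corollary 3 gives
$$\kappa_h\le(1-0.75/N)^{-2N}\le(16/15)^{24}<5.$$
Hence (8) permits a decline of 6.75% per state, while the actual decline is at most 6%. All three kinds of control limit exist for every $N\ge12$, although Assumption 8 is violated by a factor that grows without bound.

## 5. Conclusions and Future Research

The control limit theorem of RFM remains true when Assumptions 6–9 are replaced by the weaker inequalities (3), (4) and (7), and it extends to partially ordered patient states. Scarcity of offers lets mortality differences accumulate, and it limits the effect of a failure on the marginal value of health.

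Theorem 2 is a sufficient condition in general. Our converses require progressive health, and the exact criterion for state-dependent kidneys also requires $c\equiv0$. We leave open the corresponding criteria with recovery or with a prescribed positive waiting reward, as well as the best possible bound in (10).

## Appendix A. Proofs

We prove Theorem 1 by running value iteration from above. Lemma 1 supplies the starting point, and Lemma 2 handles the arrival of an offer.

**Lemma 1.** *Under Assumption 4, if $0\le\eta\le\Lambda(\eta)$, then some $\bar a\in\mathcal C(\eta)$ satisfies $\bar a-P\bar a>0$ in every state.*

*Proof.* Put $a=1$ at the minimal states. At every other state $h'$, define recursively
$$a(h')=\min_{e=(h,h')}\frac{a(h)}{1+\eta_e}.$$
Then $0<a\le1$ and $a\in\mathcal C(\eta)$. At a minimal state, $Pa\le1=a$. At any other state $h'$, let $e=(h,h')$ attain the minimum. By (2), $\Delta_ePa\ge\eta_ea(h')=\Delta_ea$, that is,
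$$(a-Pa)(h')\ge(a-Pa)(h).$$
Induction along the order gives $Pa\le a$.

If $z\in\mathcal C(\eta)$ and $Pz\le z$, then $\Delta_ePz\ge\eta_ez(h')\ge\eta_ePz(h')$ for every edge, and $P^2z\le Pz$. So $Pz$ has the same two properties. Therefore $\bar a=\sum_{n\ge0}P^na$ lies in $\mathcal C(\eta)$, and $\bar a-P\bar a=a>0$. ∎

**Lemma 2.** *Suppose that Assumptions 1–5 and (3) hold. Evaluate (1) at some $x\in\mathcal C$, and suppose that $w\in\mathcal C(\eta)$ and $w\ge u$. Then $V_o\in\mathcal C(\eta\wedge\gamma^o)$, and*
$$z_o:=(1-\theta_o)w+\theta_oV_o$$
*satisfies $z_o\ge w$ and $z_o\in\mathcal C(\xi^o)$.*

*Proof.* Clearly $z_o\ge w$. Fix $e=(h,h')$. We claim that
$$V_o(h)\ge(1+\eta_e\wedge\gamma_e^o)V_o(h')\qquad\text{and}\qquad w(h')\ge\omega_e^oV_o(h').\tag{12}$$
If $V_o(h')=w(h')$, both are immediate, since $V_o(h)\ge w(h)\ge(1+\eta_e)w(h')$.

Otherwise, Assumption 5 gives $V_o(h')=T_o(h')>w(h')\ge f(h')$. As $T_o$ is an average of $r_o$ and $f$, it follows that $r_o(h')\ge T_o(h')>f(h')$. Now
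$$\Delta_eT_o=(1-D_o(h))\Delta_er_o+D_o(h)\Delta_ef+\big(D_o(h')-D_o(h)\big)\big(r_o(h')-f(h')\big).$$
The last two terms are nonnegative by Assumptions 2–4. Hence $\Delta_eT_o\ge\gamma_e^or_o(h')\ge\gamma_e^oT_o(h')$, which proves the first claim. The second follows from $w(h')/V_o(h')\ge u(h')/r_o(h')$.

If $V_o(h')=0$, then $z_o(h')=0$ and the required inequality at $e$ is trivial. Otherwise put $\omega=w(h')/V_o(h')\in[\omega_e^o,1]$. Inequality (3) is affine in $\omega$, so it holds at this value. Multiplying it by $V_o(h')$ and using (12) gives
$$(1+\xi_e^o)z_o(h')\le(1-\theta_o(h))w(h)+\theta_o(h)V_o(h)=z_o(h).\qquad∎$$

### Proof of Theorem 1

Taking $\omega=1$ in (3) gives $\xi^o\le\eta$. Hence (4) implies $\eta\le\Lambda(\eta)$. By Lemma 1, a large multiple $v_0$ of $\bar a$ satisfies
$$v_0\in\mathcal C(\eta),\qquad v_0\ge c+Pv_0,\qquad v_0\ge r_o\ \text{ for all }o.$$
Put $w_0=z_{o,0}=v_0$ and $v_{n+1}=\mathcal Bv_n$. Let $w_{n+1}$ and $z_{o,n+1}$ be the functions $w$ and $z_o$ evaluated at $x=v_n$. For all $n\ge0$,
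$$v_n=(1-q)w_n+\sum_oq_oz_{o,n},\qquad z_{o,n}\ge w_n.\tag{13}$$

Since $c+Qv_0\le c+Pv_0\le v_0$ and $r_o\le v_0$, we have $v_1\le v_0$ and $w_1\le w_0$. Monotonicity of $\mathcal B$ then gives $v_n\downarrow v$ and $w_{n+1}\le w_n$ for all $n$. Also, $v\ge c+Pv$ implies $v\ge u$, so $w_{n+1}\ge c+Pu=u$.

We show by induction that $w_n\in\mathcal C(\eta)$ and $z_{o,n}\in\mathcal C(\xi^o)$. This holds for $n=0$ because $\xi^o\le\eta$. If it holds for $n$, then $v_n\in\mathcal C$. By (13), (2) and (4),
$$\Delta_ePv_n\ge\Big[(1-q)\Lambda_e(\eta)+\sum_oq_o\Lambda_e(\xi^o)\Big]w_n(h')\ge\eta_ew_n(h')\ge\eta_ew_{n+1}(h').\tag{14}$$
Since $\Delta_ec\ge0$, it follows that $w_{n+1}\in\mathcal C(\eta)$. Lemma 2 gives $z_{o,n+1}\in\mathcal C(\xi^o)$, which completes the induction.

Letting $n\to\infty$ in (14) proves part 2. The cones are closed, so the limit of (13) gives
$$v-(1-q)Pv=(1-q)c+\sum_oq_oz_o\in\mathcal C.$$
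Write the right side as $\sum_U\alpha_U\mathbf 1_U$ with $\alpha_U\ge0$, and apply $(I-(1-q)P)^{-1}$. This proves part 1.

Lemma 2 at $x=v$ shows that $V_o$ is nonincreasing in $h$. Let $\tilde o\le o$ componentwise. If $h\in A_o$, then $T_o(h)\ge w(h)\ge f(h)$. Since $T_o=f+(1-D_o)(r_o-f)$ and $D_o<1$, we get $r_o(h)\ge f(h)$. Assumptions 1 and 3 now give $T_{\tilde o}(h)\ge T_o(h)$. Thus $h\in A_{\tilde o}$ and $V_{\tilde o}(h)\ge V_o(h)$. If $h\notin A_o$, then $V_o(h)=w(h)\le V_{\tilde o}(h)$. This proves part 3. ∎

### Proof of Theorem 2

It suffices to show, for each edge $e=(h,h')$, that $h'\notin A_o$ implies $h\notin A_o$. Since $T_o=G_o+D_oQv$,
$$\Delta_e(w-T_o)=\Delta_ec-\Delta_eG_o+\Delta_ePv-D_o(h)\Delta_eQv+\big(D_o(h')-D_o(h)\big)Qv(h').$$
The last term is nonnegative. Part 1 of Theorem 1 and (6) give
$$D_o(h)\Delta_eQv\le\kappa_eD_o(h)\Delta_ePv.$$
If $h'\notin A_o$, then $w(h')>T_o(h')\ge G_o(h')$, so part 2 of Theorem 1 gives $\Delta_ePv\ge\eta_eG_o(h')$. Using both inequalities in (7), we obtain
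$$\Delta_e(w-T_o)\ge\Delta_ec-\Delta_eG_o+\big(1-\kappa_eD_o(h)\big)\eta_eG_o(h')\ge0.$$
Hence $(w-T_o)(h)\ge(w-T_o)(h')>0$. ∎

The next lemma evaluates $\Lambda$ in the scalar case.

**Lemma 3.** *In the scalar case, let Assumption 4 hold, let $\eta\ge0$, and let $a>0$ satisfy $a(i)=(1+\eta_i)a(i+1)$ for all $i<H$. Then*
$$\Lambda_h(\eta)=\frac1{a(h+1)}\min_{h<j\le H}\ \sum_{i\le j}\big(P(h,i)-P(h+1,i)\big)a(i).$$
*Under (9), this equals $\Delta_hPa/a(h+1)$.*

*Proof.* We have $z\in\mathcal C(\eta)$ if and only if $z/a\in\mathcal C$. Equivalently, $z=\sum_j\beta_j\,a\mathbf 1_{\{1,\dots,j\}}$ with $\beta_j\ge0$. The constraint $z(h+1)=1$ reads $\sum_{j>h}\beta_j=1/a(h+1)$. Terms with $j\le h$ contribute nonnegatively to $\Delta_hPz$ by Assumption 4, so they may be omitted. This gives the formula. Under (9), the summands with $i\ge h+2$ are nonpositive, so $j=H$ attains the minimum. ∎

### Proof of Corollary 1

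Take $\xi^o=0$, so that (4) is (11). Inequality (3) then follows from
$$\big(\theta_o(h')-\theta_o(h)\big)(1-\omega)\le(1-\theta_o(h))\,\eta_e\,\omega.$$
This is trivial if $\omega=1$ or $q_o=0$. In the remaining case, $\omega=u(h')/r_o(h')<1$, and it is (10) divided by $q_or_o(h')$.

For case 1, let $\xi\ge0$ and $z\in\mathcal C(\xi)$ with $z(h')=1$. Write $z=\int_0^\infty\mathbf 1_{\{z>t\}}\,dt$. The lower set $\{z>t\}$ contains $h'$ for $t<1$. It contains $h$ but not $h'$ for $1\le t<1+\xi_e$. All other levels contribute nonnegatively to $\Delta_ePz$. Hence $\Lambda_e(\xi)\ge\epsilon_e+\sigma_e\xi_e$. The right side of (11) is therefore at least $\epsilon_e+(1-q)\sigma_e\eta_e\ge\eta_e$.

For case 2, use $\tau=\mathbf 1+(1-q)P\tau$ and Lemma 3 with $a=\tau$. They give $\eta_h=(1-q)\Lambda_h(\eta)$, and $\Lambda_h(0)\ge0$. ∎

### Proof of Corollary 2

For $h<j\le H$,
$$\Delta_hP\mathbf 1_{\{1,\dots,j\}}=\lambda(d_{h+1}-d_h)+\lambda\sum_{i=j+1}^H\big(\mathcal H(i|h+1)-\mathcal H(i|h)\big).$$
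The sum is nonnegative by Assumption 7 and is empty for $j=H$. Thus $\epsilon_h=\lambda(d_{h+1}-d_h)$. By Assumption 6 and Corollary 1, $\eta_h=\epsilon_h/(1-(1-q)\sigma_h)$ is admissible.

Assumption 9 gives $\kappa_h\le1$, because $\phi_U\in\mathcal C$. The stated inequality therefore implies (7). It is in turn implied by Assumption 8, since $\Delta_hc\ge0$ and $0<1-(1-q)\sigma_h\le1$. ∎

### Proof of Corollary 3

For $n\ge0$,
$$\phi_U-\big((1-q)P\big)^n\phi_U=\sum_{i<n}\big((1-q)P\big)^i\mathbf 1_U\in\mathcal C.$$
Applying $\Delta_eP$ gives $(1-q)^n\Delta_eP^{n+1}\phi_U\le\Delta_eP\phi_U$. Since $Q=\mathbb E[\lambda^{-L}P^{L+1}]$, the bound follows.

For equality, suppose that $L\le n$. Take $H=n+3$, no deaths, and deterministic moves $h\mapsto\min(h+1,H)$. Assumptions 4 and 5 hold. Put $U=\{1,\dots,n+2\}$ and $\beta=\lambda(1-q)$. Then $\Delta_h\phi_U=\beta^{n+2-h}$, so
$$\Delta_1P\phi_U=\lambda\beta^n,\qquad\Delta_1Q\phi_U=\lambda\,\mathbb E[\beta^{n-L}].$$
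Hence $\kappa_1\ge\mathbb E[\beta^{-L}]$. ∎

### Proof of Theorem 3

Whenever $v=\sum_U\alpha_U\phi_U$, the definitions give
$$w-T_o=(1-D_o)(r_o-c)\Big(\sum_U\alpha_U\psi_U-1\Big).\tag{15}$$
Part 1 follows from (15) and part 1 of Theorem 1.

For part 2, Assumption 5 gives $\psi_U\ge0$. So we can choose $\zeta>0$ with
$$q\zeta\psi_U(h)<1<q\zeta\psi_U(h').$$
Take $K=M=2$, identify $o$ with $(2,1)$, and define the four types as follows.

| Type | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|
| Reward | $\max(r_o,\zeta)$ | $\zeta$ | $r_o$ | $\min(r_o,\zeta)$ |
| Failure probability | $0$ | $0$ | $D_o$ | $D_o$ |

For $0\le t<q$, use product-form offer probabilities with
$$\mathcal K(1|\cdot)=(q-t)\mathbf 1_U,\qquad\mathcal K(2|\cdot)=t,\qquad\mathcal M(1)=t,\qquad\mathcal M(2)=1-t.$$
Assumptions 1–6 hold, and $q$ is a supply bound.

At $t=0$, only type $(1,2)$ is offered. We claim that $x=q\zeta\phi_U$ is then the fixed point of $\mathcal B$. Outside $U$ there are no offers, and $x=Px=0$ because $\mathcal H$ is progressive. On $U$, the bound $\phi_U\le1/q$ gives $Px\le\zeta$, so
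$$\mathcal Bx=(1-q)Px+q\zeta=x.$$
This proves the claim. By (15), $w-T_o$ is negative at $h$ and positive at $h'$. Since $v$ is continuous in the offer probabilities, both signs persist for small $t>0$. Type $o$ is then offered with probability $t^2>0$. ∎

### Proof of Corollary 4

For part 1, suppose that $\kappa_eD_o\le1$ for all $e$. The vector $\eta=0$ is admissible and (8) holds, so Theorem 2 applies. If instead $\kappa_eD_o>1$ for some $e=(h,h')$, then (6) yields a lower set $U$ with $D_o\Delta_eQ\phi_U>\Delta_eP\phi_U$. With $c\equiv0$, this says $\psi_U(h)<\psi_U(h')$. Part 2 of Theorem 3 then gives a model without a control limit.

For part 2, Corollary 1 shows that $\eta_h=\tau(h)/\tau(h+1)-1$ is admissible. With $D_o\equiv0$, inequality (8) says that $r_o/\tau$ is nondecreasing. Conversely, for $c\equiv0$,
$$\psi_S=\frac{P\tau}{r_o}=\frac{\tau-1}{(1-q)r_o},$$
where $q<1$ because $\tau>1$. If the kidney is guaranteed a control limit, part 2 of Theorem 3 forces this function to be nonincreasing. Hence $r_o/(\tau-1)$ is nondecreasing. ∎
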